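# Adaptive Joint Diffusion: how far a noise schedule can steer an exact sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint diffusion gives each token its own noise level. An exact denoiser then samples correctly along every fixed schedule, but recent methods choose the schedule by looking at the sample. We study how much this can change the output of DDIM with stochasticity $\eta\in[0,1]$. We assume $N$ bounded tokens of fixed dimension, an exact denoiser, exact integration and a fixed final noise level.

For every data distribution and every fixed $\eta<1$, a schedule alone can produce **any** law within relative entropy $o(N)$ of the correct one, up to a vanishing fraction of tokens. The schedule is a raster scan that postpones a vanishing fraction of tokens. It depends on both laws and need not be efficiently computable. Conversely, for $\eta\ge1/2$, schedules that move one token at a time, boundedly often per token, incur relative entropy at most of order $(1-\eta^2)^2N$, up to a logarithm. For such schedules the worst-case transition from harmless to steerable is therefore at $1-\eta^2=N^{-1/2+o(1)}$. Finally, on an explicit two-class distribution with $\eta=0$, speeding up the more confident pixels by a small relative amount $\delta\gg N^{-1/2}$ eliminates one class.

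## 1 Introduction

Diffusion models with one noise level per token can generate a sample in many different orders [1, 2]. AsyncPatch Diffusion [3] develops this idea for pixels and latent patches. Its authors show that the optimal network yields the data distribution along any prescribed path of noise levels, and they derive an ELBO by averaging over paths.

Much of the appeal is that the path need not be prescribed. AsyncPatch accelerates the regions where an uncertainty head is confident, and related methods adapt their schedules in similar ways [4, 5]. The path is then a function of the sample, and a guarantee for each fixed path no longer applies. With a perfect denoiser, how much can such a schedule change what is generated?

The answer depends on the stochasticity $\eta$ of the sampler, which interpolates between deterministic DDIM at $\eta=0$ and DDPM at $\eta=1$ [6, 7]. AsyncPatch reports a coefficient of $0.25$. All values give the same output law along fixed paths. Under adaptive schedules they do not.

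For bounded tokens, exact denoising and integration, and a fixed final noise level, we make the following contributions:

1. Our main result is a steering theorem for **every** data distribution and every $\eta<1$. Some autoregressive schedule reaches any target at relative entropy $k$, apart from a fraction $(k/N)^{1/2-o(1)}/(1-\eta^2)$ of the tokens. The exponent $1/2$ is optimal.
2. We prove a converse for schedules with boundedly many single-token moves per token. Together, the two results determine the exponent of how close to DDPM a sampler must be to tolerate all such schedules.
3. For $\eta=0$, we show that neither an adversary nor an autoregressive order is needed. A nearly synchronous uncertainty rule collapses an explicit balanced mixture onto one class.

## 2 Joint diffusion with adaptive schedules

Let $\mathbf x=(x_1,\dots,x_N)\sim p$, with tokens $x_i\in[-1,1]^d$. We describe the noise level of a token by its *amplitude* $a_i=\alpha_{t_i}/\sigma_{t_i}\in[0,A]$, and divide the noisy token by $\sigma_{t_i}$:
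$$w_i=a_ix_i+g_i,\qquad g_i\sim\mathcal N(0,I_d).$$
Generation starts with all amplitudes at $0$ and ends with all at $A<\infty$. We write $p_A$ for the law of $A\mathbf x+\mathbf g$, which is the correct output law. At a state $(\mathbf w,\mathbf a)$, the posterior of $\mathbf x$ is proportional to
$$p(\mathrm d\mathbf x)\prod_i\exp\big(a_i\langle w_i,x_i\rangle-a_i^2|x_i|^2/2\big),$$
and the exact denoiser $m_i$ is the posterior mean of $x_i$.

**Moves.** A *move* raises the amplitude of one token $i$ while the others stay fixed, as in the lattice paths of [3]. Let $\mu$ be the law of $x_i$ under the posterior with the $i$-th factor omitted. Let $\mu_a$ be the density of $ax+g$ for $x\sim\mu$. Dropping the index $i$, we have $\nabla\log\mu_a=am-w$. In the time $s=\log a$, the continuous-time DDIM sampler is
$$\mathrm dw=\big[am+\eta^2(am-w)\big]\mathrm ds+\sqrt2\,\eta\,\mathrm dB_s. \tag{1}$$

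A move from amplitude $0$ to $a$ returns a draw from $\mu_a$. For $\eta=0$, this is the flow $\mathrm dw=m\,\mathrm da$ applied to the token's Gaussian seed. For $\eta>0$, it is the solution of (1) from $s=-\infty$ with the correct marginals. Throughout,
$$\kappa=1-\eta^2 .$$

**Schedules.** An *adaptive schedule* makes a bounded number of moves. It chooses each one from the states visited so far and independent randomness. It never alters a token's value or the denoiser, and it does not see tokens at amplitude $0$.

A *raster schedule* first visits the tokens in order. Each token is either moved directly to $A$, or is *postponed* after at most two moves. A second pass brings each postponed token to $A$ in one move. We write $S$ for the postponed set. When $S$ is empty, this is the autoregressive sampler of [3].

We first record the two safe cases. The proof is in Appendix A.

> **Lemma 1 (Fixed schedules and DDPM).** The output has law $p_A$ if the schedule is deterministic and non-adaptive. It also has law $p_A$ under every adaptive schedule if $\eta=1$.

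For laws $q,q'$ on $(\mathbb R^d)^N$, let $\bar d(q,q')$ be the smallest expected fraction of tokens on which a coupling of them disagrees. Our main result is the following.

> **Theorem 1 (Steering by the schedule).** For every $A$, $d$ and $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $\eta\in[0,1)$, let $p$ be any law on $([-1,1]^d)^N$, and let $q$ satisfy $\mathrm{KL}(q\|p_A)\le k$, where $k>0$. Then some randomized raster schedule has an output law $\hat q$ with
> $$\bar d(\hat q,q)+\frac{\mathbb E|S|}{N}\;\le\;\frac C\kappa\Big(\frac kN\Big)^{1/2-\varepsilon}.$$

For example, take $q$ to be $p_A$ conditioned on an event. For fixed $\eta<1$, any event of probability $e^{-o(N)}$ can be forced, up to changing $o(N)$ tokens. If $p$ is uniform on $e^{o(N)}$ images, the schedule can select any one of them in this sense.

The approximation cannot be avoided. If $p$ is the point mass at $0$, the tokens evolve independently and every schedule outputs $p_A$. For $k\le N$, shifting each token by a vector of length $\sqrt{2k/N}$ gives a target with relative entropy $k$ and distance of order $\sqrt{k/N}$. So the exponent $1/2$ is optimal.

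The proof is in Appendix B. We next give the converse, proved in Appendix C.

> **Theorem 2 (Limit on steering).** Let $\eta\in[1/2,1)$. If an adaptive schedule moves each token at most $M$ times, then for every $p$ on $([-1,1]^d)^N$ its output law satisfies
> $$\mathrm{KL}(\hat q\|p_A)\le C(A,d,M)\,N\kappa^2\log(e/\kappa).$$

Raster schedules have $M=3$. The two theorems therefore give a sharp exponent.

> **Corollary (Threshold).** Fix $A$, $d$, $M\ge3$ and $\epsilon>0$. Consider schedules with at most $M$ moves per token, as $N\to\infty$.
> - If $\kappa\le N^{-1/2-\epsilon}$, then $\mathrm{KL}(\hat q\|p_A)\to0$, uniformly over $p$ and the schedule.
> - If $\kappa\ge N^{-1/2+\epsilon}$, then for every $p$ and every $q$ with $\mathrm{KL}(q\|p_A)=O(1)$, some schedule has $\bar d(\hat q,q)\to0$.

## 3 Nearly synchronous sampling

The schedule of Theorem 1 is autoregressive and is designed for its target. We now show that a collapse can occur without either feature. In Sections 3.1 and 3.2 we take $\eta=0$ and let tokens move simultaneously, following $\mathrm dw_i=m_i\,\mathrm da_i$ from Gaussian seeds. The proofs are in Appendix D.

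### 3.1 Uncertainty-guided sampling

Let $d=1$ and let $N$ be even. Draw a class, $+$ or $-$, uniformly. Given the class, the pixels are independent signs with mean $1/2$ in class $+$ and mean $1/4$ in class $-$.

We use a simple form of the rule that confident pixels should go faster. All amplitudes grow at rate $1$ until time $t_0=N^{-1/2}$. At $t_0$, and at any finite set of later times, the pixels are ranked by their posterior variance. The half with lower variance gets rate $1+\delta$, and the other half gets rate $1-\delta$. Each pixel stops at amplitude $A$.

> **Theorem 3 (Class collapse).** For this distribution and rule, there is $\delta_0(A)>0$ such that the following holds. If $\delta\le\delta_0$ and $\delta\sqrt N\to\infty$, then the posterior probability of class $+$ given the output tends to $1$ in probability.

Under $p_A$, that posterior probability has mean $1/2$. Rates that differ by only $N^{-0.49}$ thus remove half of the distribution.

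### 3.2 Withholding a few tokens

A weaker collapse holds for all data, provided the schedule may inspect the seeds.

> **Proposition 1 (Collapse by withholding).** Let $E_1,\dots,E_J$ be a measurable partition of $(\mathbb R^d)^N$, let $\epsilon\in(0,1)$, and set $n=J\sqrt{N\log(J/\epsilon)}$. For every $p$ there are an index $j$ and a rule that withholds at most $n$ tokens, chosen from the seeds, with the following property. If the other tokens are generated synchronously and the withheld ones are then inpainted, the output lies within $n$ token changes of $E_j$ with probability at least $1-\epsilon$.

Unlike in Theorem 1, we do not get to choose $j$.

### 3.3 Safe adaptivity

Lemma 1 gives two ways to avoid the bias. The schedule can be chosen from an independent pilot run. Alternatively, each move can sample the DDPM transition. This transition can itself be computed by an ODE started from fresh noise, as in GLASS flows [8].

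## 4 Related Work

The closest works are AsyncPatch [3] and Patch Forcing [4], which study uncertainty-guided spatial schedules experimentally. Our results agree with the fixed-path theory of [3]. They show that it does not extend to adaptive paths when $\eta<1$.

**Adaptive sampling.** The DDPM case of Lemma 1 is the familiar martingale property of stochastic localization [9], and we claim no novelty for it. Webb et al. [10] study failures of confidence-based discrete samplers that update several tokens independently. Every move here is exact, so the bias comes only from the choice of moves. Chen et al. [11] show that lowering the stochasticity trades robustness to score error for fewer queries. We identify a further cost, which is present with no score error.

**Concentration and coin flipping.** Marton's inequality [12] states that $\bar d(q,P)\le\sqrt{\mathrm{KL}(q\|P)/2N}$ for product measures $P$. Theorem 1 gives nearly this bound for arbitrary data, with $P$ replaced by the set of laws a schedule can reach. Biasing a martingale by discarding unfavorable contributions goes back to attacks on coin flipping [13]. Online tampering with product distributions is studied in [14]. There the adversary replaces values, whereas ours only controls when a token advances. Proposition 1 applies the hiding argument of Bar-Joseph and Ben-Or [15].

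## 5 Conclusion

With an exact denoiser, DDPM is correct under every adaptive schedule. For fixed $\eta<1$, bounded tokens and a fixed final noise level, a schedule can instead approximate any law within relative entropy $o(N)$.

These results are asymptotic, and their constants grow quickly with $A$ and $d$. They do not treat discretization or learned denoisers. It remains open whether arbitrary targets can be reached, for all data, by nearly synchronous schedules.

## References

[1] B. Chen et al. Diffusion Forcing: next-token prediction meets full-sequence diffusion. NeurIPS, 2024.

[2] K. Rojas et al. Diffuse Everything: multimodal diffusion models on arbitrary state spaces. ICML, 2025.

[3] S. Papa, V. De Bortoli, G. Couairon, D. Sýkora, R. Elie, K. Greff. AsyncPatch Diffusion: spatially-flexible image generation. arXiv:2606.07079.

[4] J. Schusterbauer et al. Denoising, Fast and Slow: difficulty-aware adaptive sampling for image generation. arXiv:2604.19141.

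[5] C. Wewer et al. Spatial reasoning with denoising models. ICML, 2025.

[6] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[7] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[8] P. Holderrieth et al. GLASS Flows: transition sampling for alignment of flow and diffusion models. Preprint, 2025.

[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[10] R. Webb, A. Shidani, A. Bizeul, D. Busbridge. Limits of confidence in diffusion. arXiv:2609.20581.

[11] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[12] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[13] R. Cleve, R. Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.

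[14] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure. SODA, 2020.

[15] Z. Bar-Joseph, M. Ben-Or. A tight lower bound for randomized synchronous consensus. PODC, 1998.

[16] U. Haussmann, E. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.

[17] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[18] K. Fan. Minimax theorems. PNAS, 1953.

## A Proof of Lemma 1

We have $\partial_s\mu_a=-\nabla\cdot(\mu_a\,am)$. The terms of (1) involving $\eta$ form a Langevin diffusion that preserves $\mu_a$. Hence (1) has marginals $\mu_a$. A fixed move therefore leaves the other tokens unchanged and gives the moved token its correct conditional law. Induction over the moves proves the first claim.

Recall the time-reversal formula [16]. For a diffusion with Lipschitz drift $b$, noise coefficient $\sqrt2\eta$ and marginals $\mu_a$ as here, the reversed drift is $-b+2\eta^2\nabla\log\mu_a$. So in the time $-s$, the reversal of (1) has generator
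$$-am\cdot\nabla+\eta^2\mathcal D,\qquad \mathcal D=\Delta+(am-w)\cdot\nabla. \tag{2}$$

For $\eta=1$ this is $\Delta-w\cdot\nabla$, the ordinary noising process, which does not depend on $\mu$. By Bayes' rule, a DDPM move from $(w,a)$ to amplitude $a'$ can be sampled by drawing $x$ from the posterior and returning
$$a'x+\varrho\,(w-ax)+\sqrt{1-\varrho^2}\,\xi,\qquad \varrho=a/a',\quad \xi\sim\mathcal N(0,I). \tag{3}$$

At any state, define its *completion* $\mathbf W$ by drawing $\mathbf x$ from the posterior and applying (3), with $a'=A$, independently to every token. This is the conditional law of the final state under the noising process. For bounded $f$, the tower property shows that a DDPM move preserves $\mathbb E[f(\mathbf W)\mid\mathbf w,\mathbf a]$ in conditional expectation, whichever move is chosen. This quantity starts at $\mathbb E_{p_A}f$ and ends at $f$ of the output. ∎

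## B Proof of Theorem 1

We first give an outline. We fix a reward $F$ and track the logarithm of $\mathbb E[e^{\lambda F(\mathbf W)}\mid\mathbf w,\mathbf a]$. For each token, we compare its conditional law $\mu$ with a version $\nu$ tilted by the reward.

If the two are within $\theta$, completing the token lowers the potential by about $\theta^2$ (Section B.1). Otherwise, two moves raise it by about $\kappa\theta$ (Section B.2). Gains are of first order and losses of second order, so few postponements are needed (Section B.3). A minimax argument then passes from rewards to laws (Section B.4).

Fix $\beta=2\varepsilon/3$ and $R=A\sqrt d$. Constants $c,C$ depend only on $A,d,\beta$. For laws $\mu,\nu$ on $[-1,1]^d$, write $r_a=\nu_a/\mu_a$. With $\gamma$ the standard Gaussian density, both $\mu_a/\gamma$ and $\nu_a/\gamma$ lie between $e^{-R|w|-R^2/2}$ and $e^{R|w|}$. In particular,
$$\mathbb E_{\mu_a}\big[r_a^2+r_a^{-1}\big]\le C. \tag{4}$$
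We also use $\log r\ge (r-1)-(r-1)^2/r$ for $r>0$.

### B.1 The second-order loss

> **Lemma 2.** For $a\le A$, we have $\mathbb E_{\mu_a}[(r_a-1)^2/r_a]\le C\|\nu_a-\mu_a\|_1^{2-\beta}$.

*Proof.* Let
$$D=\frac{\nu_a-\mu_a}{\gamma}=\int e^{a\langle w,x\rangle-a^2|x|^2/2}\,(\nu-\mu)(\mathrm dx),$$
and take norms of $D$ under $\gamma$. Then $\|D\|_1=\|\nu_a-\mu_a\|_1$. The left side of the lemma is $\int(\nu_a-\mu_a)^2/\nu_a$, which is at most $C\|D\|_4^2$ by Cauchy–Schwarz.

The Hermite component $D_n$ of degree $n$ satisfies $\|D_n\|_2\le\min(\|D\|_2,\,2R^n/\sqrt{n!})$. Hypercontractivity [17] gives $\|D_n\|_4\le3^{n/2}\|D_n\|_2$. So for any $u\in(0,1)$,
$$\|D\|_4\le\|D\|_2^{1-u}\sum_n3^{n/2}\big(2R^n/\sqrt{n!}\big)^u=C_u\|D\|_2^{1-u}.$$
Hölder's inequality gives $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}$. Combining the two bounds,
$$\|D\|_4\le C_u'\|D\|_1^{(1-u)/(1+2u)}.$$
Take $u$ small enough. ∎

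### B.2 The first-order gain

> **Lemma 3.** There is $\theta_0(A,d,\beta)\in(0,1)$ with the following property. Suppose that $0<\theta\le\theta_0$, that $\kappa\ge\theta^{1-3\beta}$, and that $\|\nu_A-\mu_A\|_1>\theta$. Run (1) for the law $\mu$ from amplitude $0$. Then some rule with at most two moves, to rational amplitudes, stops at a state $(w,\tau)$ with
> $$\mathbb E\log r_\tau(w)\ge4\kappa\theta^{1+\beta}.$$

*Proof.* The function $a\mapsto\|\nu_a-\mu_a\|_1$ is continuous, nondecreasing and at most $Ca$. Choose a rational $b<A$ such that $f=\nu_b-\mu_b$ has $\theta/2<\|f\|_1<\theta$.

For the process (1) and $0<a\le b$, define
$$v_a(w)=\mathbb E[r_b(w(b))\mid w(a)=w],\qquad \pi_a=v_a\mu_a,\qquad \Gamma=\sup_{0<a\le b}\|\pi_a-\nu_a\|_1 .$$
Then $\pi_a$ is the law obtained by running (2) down from $\nu_b$. The law $\nu_a$ is obtained in the same way with $\eta=1$. We show that these two evolutions must separate.

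**Step 1: An identity.** Let $T_{a,b}$ be the flow of $\mathrm dw=m\,\mathrm da$ from $a$ to $b$. For $\xi\in\mathbb R^d$, set
$$\varphi_a(w)=\exp\big(\mathrm i\langle\xi,T_{a,b}(w)\rangle\big).$$
The first two derivatives of $m$ in $w$ are powers of $a$ times cumulants of a bounded variable. By Gronwall's lemma, the first two derivatives of $T_{a,b}$ are bounded by $C$. Hence
$$|\mathcal D\varphi_a|\le C(1+|\xi|^2)(1+|w|).$$

Since $\varphi$ is constant along the flow, Itô's formula for (2) gives
$$\langle\varphi_a,\pi_a\rangle-\langle\varphi_b,\nu_b\rangle=\eta^2\int_a^b\langle\mathcal D\varphi_t,\pi_t\rangle\frac{\mathrm dt}t,$$
$$\langle\varphi_a,\nu_a\rangle-\langle\varphi_b,\nu_b\rangle=\int_a^b\langle\mathcal D\varphi_t,\nu_t\rangle\frac{\mathrm dt}t .$$
Subtract $\eta^2$ times the second identity from the first, and use $\langle\varphi_a,\mu_a\rangle=\langle\varphi_b,\mu_b\rangle$. The Fourier transform $\hat f(\xi)=\langle\varphi_b,f\rangle$ then satisfies
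$$\kappa\hat f(\xi)=\kappa\langle\varphi_a,\nu_a-\mu_a\rangle+\langle\varphi_a,\pi_a-\nu_a\rangle-\eta^2\int_a^b\langle\mathcal D\varphi_t,\pi_t-\nu_t\rangle\frac{\mathrm dt}t. \tag{5}$$

**Step 2: A lower bound on $\Gamma$.** Put $\ell=\log(1/\theta)$. By (4), Jensen's inequality and Cauchy–Schwarz, $\pi_t$ and $\nu_t$ have uniformly sub-Gaussian tails. Splitting at $|w|=\ell$ gives
$$\int(1+|w|)\,|\pi_t-\nu_t|\le C(\ell\,\Gamma+\theta^4).$$
Take $a=\theta^2b$ in (5), so that $\int_a^b\mathrm dt/t=2\ell$. Since $\kappa\ge\theta$,
$$|\hat f(\xi)|\le C(1+|\xi|^2)\big(\ell^2\Gamma/\kappa+\theta^2\big).$$

We also have $|\hat f(\xi)|\le2e^{-|\xi|^2/2}$, because $f$ is a Gaussian convolution. Fourier inversion, split at $|\xi|=\ell$, yields
$$\|f\|_\infty\le C\ell^{d+2}\big(\ell^2\Gamma/\kappa+\theta^2\big).$$
The Gaussian tails of $f$ give $\theta/2<\|f\|_1\le C\ell^d\|f\|_\infty+C\theta^2$. For small enough $\theta_0$, it follows that
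$$\Gamma\ge c\,\kappa\theta\,\ell^{-2d-4}>10\,\kappa\theta^{1+\beta}.$$
The map $a\mapsto\|\pi_a-\nu_a\|_1$ is lower semicontinuous, since both laws are weakly continuous in $a$. So it exceeds $10\kappa\theta^{1+\beta}$ at some rational $a\in(0,b)$.

**Step 3: The rule.** Move to this $a$. If $v_a(w)>r_a(w)$, move on to $b$. Otherwise stop. Both $v_a$ and $r_a$ have mean $1$ under $\mu_a$, so
$$\mathbb E\,r_\tau=\mathbb E_{\mu_a}\max(r_a,v_a)=1+\tfrac12\|\pi_a-\nu_a\|_1\ge1+5\kappa\theta^{1+\beta}.$$
Lemma 2, applied at $a$ and at $b$, gives
$$\mathbb E\big[(r_\tau-1)^2/r_\tau\big]\le C\theta^{2-\beta}\le\theta^{2-2\beta}\le\kappa\theta^{1+\beta}$$
for small enough $\theta_0$. The lower bound on $\log r$ concludes the proof. ∎

### B.3 Steering one reward

Let $\mathcal F$ be the set of measurable functions $F:(\mathbb R^d)^N\to[0,N]$ that change by at most $1$ when one token changes. Put $\theta=\sqrt{k/N}$.

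> **Proposition 2.** Suppose that $\theta\le\theta_0$ and $\kappa\ge\theta^{1-3\beta}$. For every $F\in\mathcal F$, some raster schedule with rational intermediate amplitudes satisfies
> $$\mathbb E_qF-\mathbb E_{\hat q}F+\mathbb E|S|\le CN\theta^{1-2\beta}/\kappa .$$

*Proof.* Let $\lambda=\kappa\theta^{1+\beta}$, and define
$$H=\mathbb E\big[e^{\lambda F(\mathbf W)}\mid\mathbf w,\mathbf a\big],$$
where $\mathbf W$ is the completion from Appendix A. By the Donsker–Varadhan inequality, initially $\log H\ge\lambda\mathbb E_qF-k$.

Condition on the history when the first pass reaches token $i$. Define $F^0$ by evaluating $F$ with its $i$-th argument replaced by $0$, and define $H^0$ from $F^0$ in the same way as $H$. At every state, $|\log H-\log H^0|\le\lambda$.

Let $\mu$ be the current posterior law of $x_i$. Let $\nu$ be the law of $x_i$ after the joint law of $(\mathbf x,\mathbf W)$ is reweighted by $e^{\lambda F^0(\mathbf W)}$. Given $\mathbf x$, the variable $F^0(\mathbf W)$ is independent of the noise in token $i$. So by Bayes' rule, bringing this token to $(w,a)$ multiplies $H^0$ by exactly $r_a(w)$.

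*Case 1: $\|\nu_A-\mu_A\|_1\le\theta$.* Move the token directly to $A$, so that its value has law $\mu_A$. This multiplies $H$ by $\tilde r=r_Ae^u$ for a function $u$ with $|u|\le2\lambda$. The tower property gives $\mathbb E\tilde r=1$. By Lemma 2 and (4),
$$-\mathbb E\log\tilde r\le\mathbb E\frac{(\tilde r-1)^2}{\tilde r}\le C\,\mathbb E\frac{(r_A-1)^2+\lambda^2}{r_A}\le C\theta^{2-\beta}.$$

*Case 2: $\|\nu_A-\mu_A\|_1>\theta$.* Apply the rule of Lemma 3 and postpone the token. To make the choice measurable, use the first suitable rational pair in a fixed enumeration. In expectation $\log H^0$ rises by at least $4\lambda$, so $\log H$ rises by at least $2\lambda$.

Summing over the tokens, at the end of the first pass we have
$$\mathbb E\log H\ge\lambda\mathbb E_qF-k+2\lambda\,\mathbb E|S|-CN\theta^{2-\beta}.$$
At that point $\mathbf W$ agrees with the eventual output outside $S$. Hence $\log H\le\lambda\big(F(\text{output})+|S|\big)$, whatever happens in the second pass. Combine the two bounds, divide by $\lambda$, and use $k=N\theta^2$. ∎

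### B.4 Concluding the proof of Theorem 1

The claimed bound is $C\theta^{1-3\beta}/\kappa$, and its left side never exceeds $2$. We may therefore assume the hypotheses of Proposition 2.

Let $\mathcal C$ be the set of randomized raster schedules with rational intermediate amplitudes. It is closed under mixtures. Each such schedule follows one of countably many sequences of moves. By Lemma 1, each sequence contributes a measure at most $p_A$ to the output law. Thus $\hat q\ll p_A$. Also $q\ll p_A$.

The set $\mathcal F$ is convex and is preserved by pointwise $\limsup$. Its image in $L^2(p_A)$ is therefore closed and convex, and hence weakly compact. Because $\mathcal F$ is uniformly bounded, integration against any density in $L^1(p_A)$ is weakly continuous on it.

The minimax theorem [18] applies to a payoff that is affine in both variables and continuous in one that ranges over a compact convex set. With Proposition 2, it gives
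$$\inf_{\mathcal C}\ \sup_{F\in\mathcal F}\big(\mathbb E_qF-\mathbb E_{\hat q}F+\mathbb E|S|\big)\le CN\theta^{1-2\beta}/\kappa .$$

Finally, the Hamming distance is the increasing limit of the continuous metrics $\sum_i\min(1,n|w_i-w_i'|)$. The corresponding transport costs converge, by compactness of the set of couplings. Up to an additive constant, a function that is $1$-Lipschitz for one of these metrics lies in $\mathcal F$. Kantorovich–Rubinstein duality therefore gives
$$N\,\bar d(\hat q,q)\le\sup_{F\in\mathcal F}\big(\mathbb E_qF-\mathbb E_{\hat q}F\big).$$
Choose a schedule close to the infimum and double $C$. ∎

## C Proof of Theorem 2

Here constants depend on $A,d,M$. We run the same schedule with $\eta$ and with DDPM, and compare individual moves. Moves from amplitude $0$ have the same law in both runs.

Consider a move from $(w_0,a_0)$ with $a_0>0$, lasting log-time $U$. Let $\rho_u^\eta$ and $\rho^1_u$ be the two laws after log-time $u$. Put $a=a_0e^u$, $\varrho=e^{-u}$ and $K=1+|w_0|^2$. Variation of constants in (1) gives
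$$w_u=e^{-\eta^2u}w_0+b_u+\xi_u, \tag{6}$$
where $|b_u|\le2\sqrt d\,(a-a_0)$ and $\xi_u\sim\mathcal N(0,(1-e^{-2\eta^2u})I)$. In particular, $\mathbb E|w_0-\varrho w_u|^2\le CK\min(u,1)$.

**The start of the move.** Let $\tau=\min(U,\kappa^4)$. By (3), $\rho^1_\tau$ is a mixture of Gaussians $G_x$, each with mean $w_0+O(\tau\sqrt K)$ and covariance $2\tau(1+O(\tau))I$.

Let $G=\mathcal N(w_0,2\eta^2\tau I)$. Girsanov's theorem gives $\mathrm{KL}(\rho^\eta_\tau\|G)\le CK\tau$. Moreover, $w_\tau=w_0+\sqrt2\eta B_\tau+O(\tau\sqrt K)$ in $L^2$, so
$$\mathbb E\log\frac{G}{G_x}(w_\tau)=\frac d2\big(\eta^2-1-\log\eta^2\big)+O(K\sqrt\tau)\le CK\kappa^2 .$$
Adding these bounds and using convexity in the second argument gives $\mathrm{KL}(\rho^\eta_\tau\|\rho^1_\tau)\le CK\kappa^2$.

**The rest of the move.** Suppose $U>\tau$. By Bayes' rule, $\rho_u^1(w)/\mu_a(w)$ is proportional to the density of $\mathcal N(\varrho w,(1-\varrho^2)I)$ at $w_0$. Hence
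$$\nabla\log\frac{\rho^1_u}{\mu_a}=\frac{\varrho\,(w_0-\varrho w)}{1-\varrho^2}.$$
The Fokker–Planck equation of (1) is
$$\partial_u\rho=-\nabla\cdot(\rho\,am)+\eta^2\,\nabla\cdot\big(\rho\,\nabla\log(\rho/\mu_a)\big).$$
So the laws $\rho^1_u$ are also the marginals of the $\eta$-diffusion with the added drift $-\kappa\nabla\log(\rho^1_u/\mu_a)$. Girsanov's theorem on $[\tau,U]$ now gives
$$\mathrm{KL}(\rho^\eta_U\|\rho^1_U)\le CK\kappa^2+CK\kappa^2\int_\tau^\infty\frac{e^{-2u}\min(u,1)}{(1-e^{-2u})^2}\,\mathrm du\le CK\kappa^2\log(e/\kappa).$$

**Summing over moves.** Applying (6) at most $M$ times bounds the second moment of each token, at the start of each of its moves, by $C$. There are at most $MN$ moves. By the chain rule, the relative entropy between the two runs is at most $CN\kappa^2\log(e/\kappa)$. The DDPM run outputs $p_A$ by Lemma 1, and data processing concludes the proof. ∎

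## D Proofs for Section 3

### D.1 Proof of Theorem 3

Constants depend only on $A$. Write $g_i$ for the seeds and $y_i=a_iw_i$. The posterior log-odds of class $+$ are
$$L=\sum_ih(y_i),\qquad h(y)=\log\frac{1+\frac12\tanh y}{1+\frac14\tanh y}.$$
The class-conditional denoisers are $m^+(y)=\tanh(y+\operatorname{artanh}\frac12)$ and $m^-(y)=\tanh(y+\operatorname{artanh}\frac14)$. Each $m_i$ is the same mixture of these two functions, evaluated at $y_i$. The weight on $m^-$ is at most $\min(1,e^{-L})$.

**Comparison with one class.** Let $T_a(g)$ be the single-pixel flow for class $+$ from the seed $g$, and put $\psi(a,g)=h(aT_a(g))$. Define
$$Q(t)=\int_0^t\min(1,e^{-L(u)})\,\mathrm du.$$
Gronwall's lemma gives $|w_i-T_{a_i}(g_i)|\le CQ(t)$. Therefore
$$L(t)\ge\sum_i\psi(a_i,g_i)-CNt\,Q(t). \tag{7}$$

Direct differentiation gives
$$\psi(0,g)=0,\qquad \partial_a\psi(0,g)=g/4,\qquad |\partial_a\psi|+|\partial_a^2\psi|\le C(1+g^2).$$
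The mean $\mathbb E\psi(t,g)$ is the relative entropy between the two noisy single-pixel laws. By Pinsker's inequality, it is at least $ct^2$ for $t\le A$.

Let $Z(t)$ be the centered version of $\sum_i\partial_a\psi(t,g_i)$. Then $\sup_{t\le A}|Z(t)|\le|Z(0)|+\int_0^A|Z'|$, which has expectation $O(\sqrt N)$. So, uniformly for $t\le A$,
$$\sum_i\psi(t,g_i)\ge cNt^2-t\,O_{\mathbb P}(\sqrt N). \tag{8}$$

**Small times.** Fix a small constant $t_*\le A/2$, and let $\delta\le0.1$. For $t\le t_*$ we have $y_i=a_i(g_i+O(t))$ and $|a_i-t|\le\delta t$. Every pixel with $|g_i|\le10$ then has $m_i>0$. Among these pixels, the variance $1-m_i^2$ decreases with $y_i$.

A pixel with seed in $[0.1,10]$ is thus more confident than every pixel with seed in $[-10,0.05]$. With probability tending to $1$, the latter make up more than half of all pixels. Likewise, a pixel with seed in $[-10,-0.1]$ is less confident than more than half of them. So at every ranking up to time $t_*$, each pixel with $0.1\le|g_i|\le10$ receives the rate $1+\delta\operatorname{sgn}g_i$.

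These seeds contribute more than $0.79$ to $\mathbb E|g|$, and the others contribute less than $0.01$. With probability tending to $1$, it follows that
$$\sum_i(a_i-t)g_i\ge\delta tN/4\qquad\text{for all }2t_0\le t\le t_*.$$
For small enough $t_*$, Taylor's theorem and the law of large numbers then give
$$\sum_i\big[\psi(a_i,g_i)-\psi(t,g_i)\big]\ge\delta tN\big(\tfrac1{16}-Ct_*\big)\ge\delta tN/20. \tag{9}$$

**Later times.** The run ends by time $2A$. For $t\ge t_*$, put $\bar t=\min(t,A)$. Then $|a_i-\bar t|\le\delta t$, so replacing each $a_i$ by $\bar t$ changes the sum in (7) by at most $C\delta tN$. If $\delta_0$ is small enough, the term $cN\bar t^2$ in (8) exceeds this by at least $\delta tN/20$.

**Conclusion.** Combining the two ranges with (7) and (8), with probability tending to $1$ we have
$$L(t)\ge tN\big(\delta/20-O_{\mathbb P}(N^{-1/2})-CQ(t)\big)\qquad\text{for all }t\ge2t_0 .$$
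Since $\delta\sqrt N\to\infty$, the random term is at most $\delta/60$ with probability tending to $1$. As long as $CQ(t)\le\delta/60$, we then have $L(t)\ge tN\delta/60$. This in turn gives
$$Q(t)\le2t_0+\frac{60}{N\delta}=o(\delta).$$
By continuity, the condition $CQ\le\delta/60$ never fails. At the end of the run, $L\ge AN\delta/120\to\infty$. ∎

### D.2 Proof of Proposition 1

For seeds $\mathbf g$ and a set $S$, generate the tokens outside $S$ synchronously. Let $j(\mathbf g,S)$ be the class of the result when the tokens in $S$ are filled with zeros. Tokens at amplitude $0$ do not affect the denoiser, so $j(\mathbf g,S)$ does not depend on the seeds in $S$.

Let $U_j$ be the set of seeds for which no $S$ with $|S|\le n$ gives class $j$. It suffices to show that some $U_j$ has probability at most $\epsilon$. Suppose that none does.

Marton's inequality implies that sets $U,V$ at Hamming distance at least $r$ in a product space satisfy $\mathbb P(U)\mathbb P(V)\le e^{-r^2/N}$. Take $r=n/J$. For each $j$, the seeds at distance at least $r$ from $U_j$ then have probability less than $1/J$. So some $\mathbf g$ lies within distance $r$ of a point $\mathbf g^j\in U_j$ for every $j$.

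Let $S$ be the set of tokens on which $\mathbf g$ differs from some $\mathbf g^j$. Then $|S|\le n$. For $j=j(\mathbf g,S)$ we also have $j(\mathbf g^j,S)=j$, which contradicts $\mathbf g^j\in U_j$. ∎
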